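# A Short Proof of the Local Weisfeiler-Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The local Weisfeiler-Leman algorithm $\delta$-$k$-LWL measures the expressive power of a family of higher-order graph neural networks. Vasileiou [2023] shows that it becomes strictly stronger with each increase of $k$. We give a short proof of this theorem from the definitions, including the Cai-Fürer-Immerman lower bound that the thesis cites. The proof compares one parity graph with all placements of its twist at once, and shows that a tuple away from the twist keeps its color. It needs no pebble game, logic, unrolling tree or homomorphism count. The same argument shows that separating local from global neighbors strictly strengthens both the multiset-based and the set-based algorithm, for every $k\ge 2$.

# 1 Introduction

Higher-order graph neural networks pass messages between groups of $k$ vertices. Their cost grows quickly with $k$, so one would like to know that each increase of $k$ adds expressive power. For networks that move one vertex at a time along an edge, this is a question about the $\delta$-$k$-LWL algorithm of Morris et al. [2020]. The hierarchy theorem of Vasileiou [2023, Theorem 3.3.6] answers it: for every $k\ge2$, $\delta$-$k$-LWL is strictly stronger than $\delta$-$(k-1)$-LWL. The purpose of this work is to simplify its proof.

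## 1.1. Related work

The proof in Vasileiou [2023] obtains strictness from four results:

- the lower bound of Cai et al. [1992];
- the equivalence of the folklore and oblivious algorithms;
- a simulation of the local algorithm by the folklore one;
- the detection of distance-two cliques through unrolling trees, due to Morris et al. [2020].

Barceló et al. [2022] had earlier proved a hierarchy for local algorithms on multi-relational graphs. Zhang et al. [2024] derive a hierarchy for local networks from a characterization by homomorphism counts.

The graphs used below are known. They are the compact Cai-Fürer-Immerman (CFI) graphs of Roberson [2022, Definition 3.1 and Lemma 3.2] over a complete base graph; see also Fürer [2001]. The idea of moving the twist to an unoccupied gadget belongs to Cai et al. [1992]. The parity count that excludes a clique is the one Morris et al. [2020] use for distance-two cliques.

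The closest indistinguishability arguments are those of Dawar and Richerby [2007], Barceló et al. [2021] and Neuen [2023, Lemma 4.4]. They use the characterization of Weisfeiler-Leman equivalence by a pebble game. Even over a complete base graph, Neuen's strategy assembles a bijection in each round and maintains a composite isomorphism that matches the pebbled tuples.

## 1.2. Present work

Our contribution is Lemma 3.2.2, which replaces both the game characterization and the strategy. Its hypothesis compares the *same tuple* in the untwisted graph and in every twisted graph whose twist the tuple avoids. No correspondence between tuples then has to be built or maintained, and the inductive step reduces to two equalities. The lemma applies directly to the local algorithm, so the folklore algorithm is not needed. In the other direction, one round of clique detection replaces the unrolling trees.

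We also recover the comparison of tuples, multisets and sets, and the strict gain from separating local and global neighbors [Vasileiou, 2023, Propositions 4.3.2, 4.3.4 and 4.3.10]. For sets, the thesis establishes that gain for $k=2$ by computation. Here it follows for all $k\ge2$. None of our proofs relies on a cited result.

## 1.3. Document structure

Section 2 fixes notation. Section 3 defines the tuple-based algorithms and contains the whole proof of the hierarchy theorem. Section 4 treats sets and multisets, and Section 5 concludes.

# 2 Preliminaries

## 2.1. Basic notation

We write $[r]=\{1,\dots,r\}$ and use $\{\!\{\cdot\}\!\}$ for multisets. For a tuple $\mathbf u$, the tuple $\phi_j(\mathbf u,w)$ has $w$ in position $j$ and agrees with $\mathbf u$ elsewhere.

## 2.2. Graph theory

Graphs are finite, nonempty, simple and undirected, and may carry vertex labels. The neighborhood of $v$ is $N(v)$, and $\mathrm{adj}(v,w)\in\{0,1\}$ indicates adjacency. The *isomorphism type* of a tuple records the labels of its entries and which pairs of positions hold equal or adjacent vertices.

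An *invariant of arity* $r\ge0$ assigns a value $f(\Gamma,\mathbf u)$ to each graph $\Gamma$ and tuple $\mathbf u\in V(\Gamma)^r$, such that $f(\Gamma,\mathbf u)=f(\Gamma',\pi(\mathbf u))$ for every isomorphism $\pi\colon\Gamma\to\Gamma'$. Its *histogram* on $\Gamma$ is the multiset of its values on $V(\Gamma)^r$. We omit $\Gamma$ when it is clear.

If $f$ has arity $r+1$, its *aggregate* is the invariant of arity $r$ given by

$$(\mathsf A f)(\Gamma,\mathbf u)=\{\!\{f(\Gamma,\mathbf u,w)\mid w\in V(\Gamma)\}\!\}.$$

# 3 Weisfeiler-Leman refinement algorithms

## 3.1. Higher-order color refinement algorithms

For $k\ge1$, the $\delta$-$k$-LWL algorithm computes invariants $C_{k,t}$ of arity $k$. The color $C_{k,0}(\mathbf u)$ is the isomorphism type of $\mathbf u$, and

$$C_{k,t+1}(\mathbf u)=\Big(C_{k,t}(\mathbf u),\ \big(\{\!\{C_{k,t}(\phi_j(\mathbf u,w))\mid w\in N(u_j)\}\!\}\big)_{j\in[k]}\Big).\tag{3.1}$$

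For $k\ge 2$, the oblivious algorithm $k$-WL is defined in the same way, with $w$ ranging over all vertices.

An algorithm *distinguishes* two graphs if their color histograms differ in some round. Each color contains the preceding one, so this is the same as comparing stable colorings. We write $A\sqsubseteq B$ if $A$ distinguishes every pair that $B$ does, and $A\sqsubset B$ if in addition the converse fails.

## 3.2. Algorithms comparison

**CFI construction.** Fix $k\ge2$ and let $I=\{0,\dots,k\}$. Let $X$ be the unlabeled graph whose vertices are the pairs $(i,S)$ with $i\in I$ and $S\subseteq I\setminus\{i\}$. Two vertices $(i,S)$ and $(j,T)$ are adjacent when $i\ne j$ and

$$j\in S\iff i\in T.\tag{3.2}$$

The vertices with first entry $i$ form *part* $i$. A vertex $(i,S)$ is *even* or *odd* according to $|S|$. We use the following induced subgraphs of $X$.

- $G$ consists of all even vertices.
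- For $p\in I$, $H_p$ consists of the odd vertices of part $p$ and the even vertices of all other parts.

Thus $G$ and $H_p$ are identical outside part $p$. For $k=2$, the graph $G$ is two triangles and each $H_p$ is a hexagon.

**Lemma 3.2.1.**

*(a) For $p\neq q$, there is an isomorphism $H_q\to H_p$ that preserves parts and fixes every vertex outside parts $p$ and $q$.*

*(b) $G$ has a clique of size $k+1$, and $H_0$ has none.*

*Proof.* (a) Send $(p,S)$ to $(p,S\triangle\{q\})$ and $(q,T)$ to $(q,T\triangle\{p\})$, and fix all other vertices. Between parts $p$ and $q$ this negates both sides of (3.2). Between any other two parts it changes neither side. The map is therefore an automorphism of $X$. It changes parity exactly in parts $p$ and $q$, so it takes $H_q$ onto $H_p$.

(b) The vertices $(i,\emptyset)$ form a clique in $G$. Any clique of size $k+1$ in $X$ has one vertex $(i,S_i)$ in each part. By (3.2), each pair $\{i,j\}$ contributes $0$ or $2$ to $\sum_i|S_i|$, so this sum is even. In $H_0$ it would be odd. ■

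A tuple *avoids* $p$ if none of its entries lies in part $p$. A tuple of $G$ that avoids $p$ is also a tuple of $H_p$.

**Definition 1.** *An invariant $f$ is* blind *if $f(G,\mathbf u)=f(H_p,\mathbf u)$ for every $p\in I$ and every tuple $\mathbf u$ of $G$ that avoids $p$.*

Isomorphism types and $\mathrm{adj}$ are blind, because $G$ and $H_p$ are identical outside part $p$. Any function of blind invariants, evaluated on tuples formed from entries of $\mathbf u$, is again blind. The next lemma handles the one remaining operation of a refinement algorithm.

**Lemma 3.2.2.** *Let $f$ be a blind invariant of arity $r$, where $1\le r\le k$. Then $\mathsf Af$ is blind. Moreover, $f$ has the same histogram on $G$ and $H_0$.*

*Proof.* Let $\mathbf u\in V(G)^{r-1}$ avoid $p$. There are $k+1$ parts and $\mathbf u$ has at most $k-1$ entries, so $\mathbf u$ also avoids some $q\ne p$. For $\Gamma\in\{G,H_p,H_q\}$ put

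$$M_i(\Gamma)=\{\!\{f(\Gamma,\mathbf u,w)\mid w\text{ in part }i\text{ of }\Gamma\}\!\}.$$

For $i\ne p$, the tuples $(\mathbf u,w)$ avoid $p$, so $M_i(G)=M_i(H_p)$. For $i=p$ they avoid $q$, so

$$M_p(G)=M_p(H_q)=M_p(H_p).$$

Here the first equality is the blindness of $f$. The second holds because the isomorphism of Lemma 3.2.1(a) fixes $\mathbf u$ and preserves parts. Adding the multisets over all $i$ gives $(\mathsf Af)(G,\mathbf u)=(\mathsf Af)(H_p,\mathbf u)$.

Applying this $r$ times shows that $\mathsf A^rf$ is blind. The empty tuple avoids $0$, so $\mathsf A^rf$ agrees on $G$ and $H_0$. Flattening this nested multiset gives the histogram of $f$. ■

**Theorem 3.2.3** (Vasileiou [2023], Theorem 3.3.6)**.** *For every $k\ge2$, $\delta$-$k$-LWL $\sqsubset$ $\delta$-$(k-1)$-LWL.*

*Proof.* We prove three claims.

**Claim 1.** *$\delta$-$k$-LWL $\sqsubseteq$ $\delta$-$(k-1)$-LWL.*

There are functions $g_t$, independent of the graph, with $C_{k-1,t}(\mathbf u)=g_t(C_{k,t}(\mathbf u,w))$ for all $\mathbf u$ and $w$. Indeed, $g_0$ forgets the last position, and $g_{t+1}$ drops the last multiset in (3.1) and applies $g_t$ to all remaining colors. On a graph with $n$ vertices, applying $g_t$ to the histogram of $C_{k,t}$ gives $n$ copies of the histogram of $C_{k-1,t}$. The former histogram has size $n^k$, so it determines $n$ and hence the latter histogram.

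**Claim 2.** *$\delta$-$k$-LWL distinguishes $G$ and $H_0$ after one round.*

A graph has a clique of size $k+1$ exactly when it has a $k$-tuple $\mathbf u$ with the following property: for some $w\in N(u_1)$, both $\mathbf u$ and $\phi_1(\mathbf u,w)$ have pairwise adjacent entries. The color $C_{k,1}(\mathbf u)$ determines whether $\mathbf u$ has this property. By Lemma 3.2.1(b), some color therefore occurs in $G$ and not in $H_0$.

**Claim 3.** *$\delta$-$(k-1)$-LWL does not distinguish $G$ and $H_0$.*

The initial coloring $C_{k-1,0}$ is blind. If $C_{k-1,t}$ is blind, then for each $j\in[k-1]$ so is

$$f_j(\mathbf u,w)=\big(C_{k-1,t}(\phi_j(\mathbf u,w)),\ \mathrm{adj}(u_j,w)\big).$$

This invariant has arity $k$, so $\mathsf Af_j$ is blind by Lemma 3.2.2. The $j$-th multiset of $C_{k-1,t+1}$ is obtained from $\mathsf Af_j$ by keeping the colors paired with $1$. Hence $C_{k-1,t+1}$ is blind. By induction and Lemma 3.2.2, the histograms on $G$ and $H_0$ agree in every round. ■

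The oblivious algorithm, which we need in Section 4, is handled in the same way.

**Corollary 3.2.4.** *$k$-WL does not distinguish $G$ and $H_0$.*

*Proof.* The initial coloring is blind. In each update, the $j$-th multiset is the aggregate of the current coloring with its $j$-th argument moved to the end, evaluated on the other $k-1$ entries. By Lemma 3.2.2 and induction, every coloring is blind and has the same histogram on both graphs. ■

# 4 (Multi)Set based refinement algorithms

## 4.1. Notation

The multiset algorithms color the $k$-element multisets of vertices. The initial color of $S$ is the isomorphism class of the subgraph it induces, with each vertex also labeled by its multiplicity. A *neighbor* of $S$ arises by replacing one copy of a vertex $x\in S$ by a vertex $w\ne x$. Different pairs $(x,w)$ give different neighbors. The neighbor is *local* if $x$ and $w$ are adjacent, and *global* otherwise.

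In each round, $k$-WL$\{\!\{\cdot\}\!\}$ appends to the color of $S$ the multiset of colors of its neighbors. The variant $\delta$-$k$-WL$\{\!\{\cdot\}\!\}$ also marks each of these colors as local or global. The algorithms $k$-WL$\{\cdot\}$ and $\delta$-$k$-WL$\{\cdot\}$ are defined in the same way using only $k$-element sets.

## 4.2. Theoretical results

The first statement combines Propositions 4.3.2 and 4.3.4 of Vasileiou [2023]. Zhao et al. [2022] prove similar comparisons for slightly different update rules.

**Proposition 4.2.1.** *For $k\ge2$, $k$-WL $\sqsubseteq$ $k$-WL$\{\!\{\cdot\}\!\}$ $\sqsubseteq$ $k$-WL$\{\cdot\}$.*

*Proof.* Let $D_t(\mathbf u)$ be the round-$t$ color of the multiset of entries of $\mathbf u$, and let $m_j$ be the multiplicity of $u_j$ in it. The isomorphism type of $\mathbf u$ determines $D_0(\mathbf u)$ and all $m_j$. The number of neighbors of this multiset with round-$t$ color $c$ is

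$$\sum_{j=1}^k\frac1{m_j}\Big(\big|\{w\mid D_t(\phi_j(\mathbf u,w))=c\}\big|-\mathbf 1[D_t(\mathbf u)=c]\Big),$$

where the subtracted term removes $w=u_j$. By induction, the round-$t$ color of $\mathbf u$ under $k$-WL determines $D_t(\mathbf u)$. To obtain the histogram on multisets, weight each tuple by the reciprocal of its number of distinct reorderings. This number depends only on its isomorphism type.

For the second comparison, the color of a multiset shows whether it is a set. Deleting the colors of non-sets, from the histogram and recursively from within each color, gives the histogram of $k$-WL$\{\cdot\}$. ■

**Theorem 4.2.2.** *For every $k\ge2$,*

$$\delta\text{-}k\text{-WL}\{\!\{\cdot\}\!\}\sqsubset k\text{-WL}\{\!\{\cdot\}\!\}\qquad\text{and}\qquad\delta\text{-}k\text{-WL}\{\cdot\}\sqsubset k\text{-WL}\{\cdot\}.$$

*Proof.* Erasing the marks gives $\sqsubseteq$ in both cases. By Corollary 3.2.4 and Proposition 4.2.1, neither algorithm on the right distinguishes $G$ and $H_0$. A graph has a clique of size $k+1$ exactly when two of its cliques of size $k$ are local neighbors. By Lemma 3.2.1(b), both algorithms on the left therefore distinguish $G$ and $H_0$ after one round. ■

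# 5 Conclusion

For each $k\ge2$, one pair of unlabeled graphs on $(k+1)2^{k-1}$ vertices witnesses all three strict comparisons. A local move of a $k$-tuple sees every edge of a clique of size $k+1$. An aggregation that involves at most $k$ vertices holds at most $k-1$ of them fixed. It therefore leaves two parts free, and the twist can be moved between them.
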